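\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\def\R{{\mathbb R}}

\title{A short complexity analysis of an accelerated first-order method for cubic regularization subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jiang, Yue and Zhou that the Lanczos method, followed by the accelerated projected gradient method (APG) on a convex surrogate problem, solves the cubic regularization subproblem to accuracy $O(\epsilon)$ in $O(\epsilon^{-1/2}\log(n/\delta))$ matrix-vector products, with probability at least $1-\delta$. The proof rests on one observation: once the Hessian is shifted by the Rayleigh quotient of a vector, the quadratic part of the objective is affine along that vector, whether or not it is an eigenvector. We therefore need neither the optimality conditions of the subproblem nor the reformulations built on the exact minimum eigenvalue. The observation also suggests a new sign test for the last step of the method, which reduces the bound on the rounding error by a factor of four. This establishes the error constant printed in the original theorem, which we show can fail under the original sign test.
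\end{abstract}

\section{Introduction}
A standard way to minimize a smooth non-convex function is the cubic regularization method \cite{NP,CGT}. Its steps are obtained by solving
\begin{equation}\label{CRS}\tag{CRS}
\min_{x\in\R^n}\ f_1(x):=\frac12x^TAx+b^Tx+\frac{\rho}{3}\|x\|^3,
\end{equation}
where $A$ is symmetric, $\rho>0$ and the norm is Euclidean. In high dimensions, a solver for \eqref{CRS} is judged by the number of products with $A$ that it uses. As in \cite{JYZ}, we treat the non-convex case, in which the minimum eigenvalue $\lambda_1$ of $A$ is negative. We denote by $x^*$ a global minimizer of the coercive function $f_1$.

Carmon and Duchi \cite{CD18,CD20} proved that a randomized Krylov subspace method reaches accuracy $\epsilon$ in $O(\epsilon^{-1/2}\log(n/\delta))$ products with probability at least $1-\delta$. Jiang, Yue and Zhou \cite[Theorem 3.4]{JYZ} obtained the same order for a method with three stages. It computes an approximate eigenvector $v$, applies APG to a convex surrogate problem, and rounds the result by moving along $v$ to a sphere. Their analysis first derives a convex reformulation based on $\lambda_1$ from the global optimality condition of \eqref{CRS} and a KKT system. It then passes to a second reformulation and compares that one with the surrogate. Finally, it expands the objective to second order along $v$ and bounds the length of the move. The analysis in \cite[Section 2.4]{CD18} ends with the same expansion and the same kind of length bound. Later, Jiang, Zhou and Zhou \cite{JZZ} removed the auxiliary variable from the reformulation by partial minimization, in order to study the outer method.

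In this paper, we prove the theorem of \cite{JYZ} by a more direct route. Let $v$ be any unit vector and $\theta=v^TAv$. Then
\begin{equation}\label{flat}
v^T(A-\theta I)v=0 .
\end{equation}
So the problem obtained by shifting $A$ by $\theta$, which appears in \cite{JYZ} as an approximation, is an exact reformulation of \eqref{CRS}, and rounding along $v$ costs nothing in it. The surrogate differs from this problem by one explicit term, and that term bounds the rounding error. The error bound then follows in two displayed lines (see Theorem~\ref{main}). We use no result from \cite{JYZ}. Like the earlier analyses, ours needs the classical rates of the Lanczos method and APG, and we include their proofs.

The shorter argument also repairs a constant. Put $r=(\epsilon-\theta)/\rho$. The error bound stated in \cite[Theorem 3.4]{JYZ} is $\epsilon+r^2\epsilon$, but the proof given there yields $\epsilon+2r^2\epsilon$. We recover the latter bound for the original method and show that the former can fail for it. After one term is deleted from the test that chooses the direction of rounding, the bound becomes $\epsilon+r^2\epsilon/2$, which is stronger than the stated one.

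Our argument owes much to work on the trust region subproblem. Moving to the boundary along an approximate eigenvector goes back to Mor\'e and Sorensen \cite{MS}. The convex reformulation of \cite{FJ} was combined with acceleration in \cite{HK,WX}. Closest to Theorem~\ref{reform} below are the tightness proofs of Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite[Section 2.1]{HK} and of Wang and K{\i}l{\i}n\c{c}-Karzan \cite[Lemma 3 and Remark 4]{WK}, which use that a convex quadratic is affine along an exact null vector of its Hessian. What we add is that, by \eqref{flat}, their argument applies directly to the computed vector, so that no perturbation analysis has to follow it.

Section 2 gives the reformulation, and Section 3 proves the complexity theorem. Section 4 compares the two sign tests on an example, and Section 5 concludes. The two classical rates are proved in Appendix~\ref{app}.

\section{Exact reformulation}
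Fix a unit vector $v$, let $\theta=v^TAv$, and consider
\begin{equation}\label{AP}\tag{AP$_0$}
\begin{array}{c@{\quad}l}
\displaystyle\min_{x\in\R^n,\,y\in\R}&\displaystyle f_\theta(x,y):=\frac12x^T(A-\theta I)x+b^Tx+\frac\rho3y^{3/2}+\frac\theta2y\\
\noalign{\smallskip}
\mbox{subject to}&\|x\|^2\le y .
\end{array}
\end{equation}
Clearly $f_\theta(x,\|x\|^2)=f_1(x)$. The slope of $f_\theta$ along $v$ is
\[
d(x):=v^T\big((A-\theta I)x+b\big).
\]

\begin{thm}\label{reform}
If $\|x\|^2\le y$, then the equation $\|x+tv\|^2=y$ has a root $t\le0$ and a root $t\ge0$, and each root satisfies
\begin{equation}\label{identity}
f_1(x+tv)=f_\theta(x,y)+t\,d(x).
\end{equation}
\end{thm}
\begin{proof}
The roots exist because $\|x+tv\|^2$ is at most $y$ at $t=0$ and tends to infinity as $t\to\pm\infty$. By \eqref{flat}, $f_\theta(x+tv,y)=f_\theta(x,y)+t\,d(x)$ for all $t$. At a root, the left-hand side equals $f_1(x+tv)$.
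\end{proof}

One of the roots has $t\,d(x)\le0$. Hence \eqref{AP} has the same optimal value as \eqref{CRS} and is solved by $(x^*,\|x^*\|^2)$, for every $v$. When $v$ is an eigenvector for $\lambda_1$, this is the convex reformulation of \cite[Theorem 2.1]{JYZ}. We shall not need that special case.

\section{Complexity of solving \eqref{CRS} approximately}

\subsection{The Surrogate Problem}
Let $\epsilon>0$, suppose that $\theta\le\lambda_1+\epsilon$, and put $r=(\epsilon-\theta)/\rho$. Then $A+(\epsilon-\theta)I\succeq0$ and
\begin{equation}\label{r}
0<|\lambda_1|\le\rho r\le|\lambda_1|+\epsilon .
\end{equation}
In the notation of \cite{JYZ}, $r=(-\lambda_1+\eta)/\rho$. The surrogate problem of that paper is
\begin{equation}\label{SP}\tag{SP}
\begin{array}{c@{\quad}l}
\displaystyle\min_{x\in\R^n,\,y\in\R}&\displaystyle f_3(x,y):=f_\theta(x,y)-\frac\epsilon2\big(y-\|x\|^2\big)\\
\noalign{\smallskip}
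\mbox{subject to}&\|x\|^2\le y,\ \ y\ge r^2 .
\end{array}
\end{equation}
We call its feasible region $\hat B$. Written out,
\[
f_3(x,y)=\frac12x^T\big(A+(\epsilon-\theta)I\big)x+b^Tx+\frac\rho3y^{3/2}-\frac{\rho r}{2}y .
\]
This function is convex and coercive on $\hat B$. Since $\partial f_3/\partial y=\frac\rho2(\sqrt y-r)$,
\begin{equation}\label{besty}
y(x):=\max\{\|x\|^2,r^2\}\quad\text{minimizes } f_3(x,y)\text{ over }y\ge\|x\|^2 .
\end{equation}
This is the final reset in \cite[Algorithm 1]{JYZ}, and also the partial minimization of \cite{JZZ}.

The extrapolated points of APG can leave $\hat B$, so the objective must be specified outside it. We use $g(x,y):=f_3(x,\max\{y,r^2\})$, which agrees with $f_3$ on $\hat B$. Its $y$-derivative $\frac\rho2(\sqrt{\max\{y,r^2\}}-r)$ is non-decreasing, with slope at most $\rho/(4r)$. Thus $g$ is convex on $\R^{n+1}$ and $\nabla g$ is Lipschitz continuous with the constant used in \cite{JYZ},
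\[
\gamma=\max\left\{\|A+(\epsilon-\theta)I\|_2,\ \frac{\rho}{4r}\right\}.
\]
Algorithm~\ref{alg} restates the method, with $\Pi_{\hat B}$ denoting the projection onto $\hat B$.\footnote{The line search inequality is that of \cite{BT}; it is printed in reverse in \cite{JYZ}. The condition $L_0\le\xi\gamma$ is implicit in the rate quoted there. Without it, replace $\xi\gamma$ by $\max\{L_0,\xi\gamma\}$ throughout.}

\begin{algorithm}[ht]
\caption{Backtracking APG for \eqref{SP}}\label{alg}
\begin{algorithmic}[1]
\Require $\xi>1$, $0<L_0\le\xi\gamma$, $\alpha_0=(x_0,y_0)\in\R^{n+1}$ and an integer $k\ge1$
\State $\beta_1=\alpha_0$, $\tau_1=1$
\For{$j=1,\dots,k$}
\State take the first $L_j\in\{L_{j-1},\xi L_{j-1},\dots\}$ for which $\alpha_j=\Pi_{\hat B}(\beta_j-\nabla g(\beta_j)/L_j)$ obeys
\[
g(\alpha_j)\le g(\beta_j)+\nabla g(\beta_j)^T(\alpha_j-\beta_j)+\tfrac{L_j}{2}\|\alpha_j-\beta_j\|^2
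\]
\State $\tau_{j+1}=\frac12\big(1+\sqrt{1+4\tau_j^2}\big)$, \ $\beta_{j+1}=\alpha_j+\frac{\tau_j-1}{\tau_{j+1}}(\alpha_j-\alpha_{j-1})$
\EndFor
\State \Return the $x$-part $x_k$ of $\alpha_k$, and $y_k=y(x_k)$
\end{algorithmic}
\end{algorithm}

\subsection{Rates of the Lanczos Method and APG}
The next two classical facts make no reference to \eqref{CRS}. Recall that $N$ Lanczos steps from a vector $u$ use at most $N$ products. They return a unit vector $v$ that minimizes $v^TAv$ in $\mathrm{span}\{u,Au,\dots,A^{N-1}u\}$, together with the minimum value.

\begin{lem}[{\cite[Theorem 4.2]{KW}}]\label{lanczos}
Let $\delta\in(0,1)$ and let $u$ be uniformly distributed on the unit sphere. After
\begin{equation}\label{N}
N=\left\lceil\frac12+\frac{\log(3n/\delta^2)}{2\sqrt2}\sqrt{\frac{\|A\|_2}{\epsilon}}\ \right\rceil
\end{equation}
Lanczos steps, $v^TAv\le\lambda_1+\epsilon$ with probability at least $1-\delta$.
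\end{lem}

\begin{lem}[{\cite{N83} and \cite[Theorem 4.4]{BT}}]\label{apg}
Let $g$ be any convex function with a $\gamma$-Lipschitz gradient, and let $\alpha^*$ minimize $g$ over a closed convex set $\hat B$. Then Lines 1--5 of Algorithm~\ref{alg} give
\[
g(\alpha_k)-g(\alpha^*)\le\frac{2\xi\gamma\|\alpha_0-\alpha^*\|^2}{(k+1)^2}.
\]
\end{lem}

\subsection{Convergence Rate for \eqref{CRS}}
We now prove the theorem of Jiang, Yue and Zhou. Part (a) implies their stated bound $\epsilon+r^2\epsilon$, and part (b) covers their sign test.

\begin{thm}\label{main}
Let $v$ be a unit vector with $\theta=v^TAv\le\lambda_1+\epsilon$, and let $R$ be the distance from $(x_0,y_0)$ to the optimal set of \eqref{SP}. Run Algorithm~\ref{alg} with $k\ge\sqrt{2\xi\gamma}\,R\,\epsilon^{-1/2}-1$. Put $\tilde x=x_k+tv$, where $t$ is a root of $\|x_k+tv\|^2=y_k$, taken to be $0$ if $\|x_k\|^2=y_k$. Each of the following sign tests is met by some such $t$.
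\begin{itemize}
\item[(a)] If $t\,d(x_k)\le0$, then $f_1(\tilde x)-f_1(x^*)\le\epsilon+r^2\epsilon/2$.
\item[(b)] If $t\,(d(x_k)+\epsilon v^Tx_k)\le0$, then $f_1(\tilde x)-f_1(x^*)\le\epsilon+2r^2\epsilon$.
\end{itemize}
If $v$ is computed as in Lemma~\ref{lanczos}, then with probability at least $1-\delta$ these conclusions hold and $\tilde x$ is obtained with at most $N+k+1$ matrix-vector products. For $\epsilon\le1$, $\delta\le1/2$ and the least admissible $k$, the error is $O(\epsilon)$ and the number of products is $O(\epsilon^{-1/2}\log(n/\delta))$.
\end{thm}

\begin{proof}
Either test can be met, since there is a root of each sign. The point $(x^*,y(x^*))$ lies in $\hat B$. Applying \eqref{besty}, Lemma~\ref{apg} and \eqref{besty} again, we get
\[
f_3(x_k,y_k)\le f_3(\alpha_k)\le f_3(x^*,y(x^*))+\epsilon\le f_3(x^*,\|x^*\|^2)+\epsilon=f_1(x^*)+\epsilon .
\]
Hence, by \eqref{identity} and the definition of $f_3$,
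\begin{equation}\label{error}
f_1(\tilde x)-f_1(x^*)\le\epsilon+t\,d(x_k)+\frac\epsilon2\big(y_k-\|x_k\|^2\big).
\end{equation}
As $y_k-\|x_k\|^2\le r^2$, this proves (a). For (b), the last two terms of \eqref{error} add up to $t\,(d(x_k)+\epsilon v^Tx_k)+\epsilon t^2/2$, and $|t|\le2r$ because $t\ne0$ only when $\|x_k\|<\|\tilde x\|=r$.

The probability comes from Lemma~\ref{lanczos}, so it remains to count products. The map $\Pi_{\hat B}$ sends the $x$-part of a point to a multiple of itself, since discarding an orthogonal component preserves feasibility and reduces the distance. Thus the $x$-parts of all iterates and trial points are known linear combinations of $x_0$ and the vectors $\nabla_xg(\beta_j)$ computed so far. Multiplying these $k+1$ vectors by $A$ supplies every function value and gradient, as well as $d(x_k)$.

Finally, let $\epsilon\le1$. By \eqref{r}, both $r$ and $\gamma$ are bounded independently of $\epsilon$ and $v$. So is $R$, because every optimal solution $(x,y)$ of \eqref{SP} has $\|x\|^2\le y$ and
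$\frac\rho3y^{3/2}-\frac{\rho r}{2}y-\|b\|\sqrt y\le f_3(x,y)\le f_3(0,r^2)<0$. This gives the stated orders.
\end{proof}

\textbf{Remark:} The count displayed in \cite[Theorem 3.4]{JYZ} is the same sum $N+k$, without rounding to integers and without the product $Ax_0$, which is not needed if $x_0=0$. There $N$ is quoted from \cite[Lemma 9]{RW}, which states the Lanczos estimate as $\frac{\log(n/\delta^2)}{2\sqrt2}\sqrt{\|A\|_2/\epsilon}$. Our proof uses only the property $v^TAv\le\lambda_1+\epsilon$, so it works with any estimate for $N$. We have stated the one proved in Appendix~\ref{app}.

\section{A numerical example}
In this section, we show that test (b) does not guarantee the bound $\epsilon+r^2\epsilon$. For any $\epsilon>0$, take $n=1$, $A=-\epsilon$, $b=3\epsilon$, $\rho=\epsilon/2$ and $v=1$. Then $r=4$, $\gamma=\epsilon$ and
\[
f_3(x,y)=\epsilon\left(\tfrac12x^2+3x+\tfrac16y^{3/2}-y\right),
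\]
so the unique solution of \eqref{SP} is $(-3,16)$. Start from $(-4,16)$ with $\xi=2$ and $L_0=2\epsilon$. Then $R=1$, the choice $k=1$ is admissible, and $(x_1,y_1)=(-7/2,16)$. The two candidates for $\tilde x$ are $\pm4$. Since $d(x_1)+\epsilon x_1=-\epsilon/2$, test (b) forces $\tilde x=4$, and
\[
f_1(4)-f_1(x^*)\ge f_1(4)-f_1(-4)=24\epsilon>17\epsilon=\epsilon+r^2\epsilon .
\]
Test (a) uses $d(x_1)=3\epsilon$ and returns $\tilde x=-4$, whose error is at most $f_1(-4)-f_3(-3,16)=\epsilon/2$. In general, \eqref{identity} shows that test (a) never returns a worse point than test (b).

\section{Conclusion}
We have derived the complexity theorem of \cite{JYZ} from the identity $v^T(A-\theta I)v=0$. The identity makes the reformulation exact for every unit vector $v$, and the accuracy of $v$ is needed only to make the surrogate a smooth convex problem. It also identifies the better of the two rounding directions. The error analysis uses APG only through the value $f_3(\alpha_k)$, so it applies to any method that finds an $\epsilon$-optimal feasible point of \eqref{SP}.

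\appendix
\section{Proofs of the classical rates}\label{app}
The arguments below are standard and are included to make the paper self-contained. The first is the Chebyshev polynomial argument of \cite{KW}, and the second is the potential argument of \cite{BT}.

\begin{proof}[Proof of Lemma~\ref{lanczos}]
Put $D=2\|A\|_2$ and $m=2N-1$. We may assume that $n\ge2$ and $\epsilon<D$, since otherwise every unit vector will do. Define $a>0$ by $\tanh a=\sqrt{\epsilon/D}$. The eigenvalues of $C=(A-(\lambda_1+\epsilon)I)/(D-\epsilon)$ are at most $1$, and the least is $-\sinh^2a$.

Let $p$ be the polynomial of degree $N-1$ with $\sin m\phi=p(\sin^2\phi)\sin\phi$. Then $s\,p(s)^2\le1$ for all $s\le1$. Taking $\phi=ia$ shows that $s\,p(s)^2=-\sinh^2(ma)$ at $s=-\sinh^2a$. Let $c$ be the component of $u$ along a fixed unit eigenvector for $\lambda_1$. The vector $w=p(C)u$ lies in $\mathrm{span}\{u,\dots,A^{N-1}u\}$ and satisfies
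\[
w^TCw\le(1-c^2)-c^2\sinh^2(ma)=1-c^2\cosh^2(ma).
\]
If $v^TAv>\lambda_1+\epsilon$, then $w^TCw\ge0$, and so $|c|\le2e^{-ma}\le2\delta/\sqrt{3n}$ by \eqref{N} and $a\ge\sqrt{\epsilon/D}$.

For $0\le s\le1$ we have $\Pr(|c|\le s)\le s\sqrt{2n/\pi}$. Indeed, for $n=2$ this probability is $\frac2\pi\arcsin s\le s$. For $n\ge3$, the density of $c$ is at most $\Gamma(\frac n2)/(\sqrt\pi\,\Gamma(\frac{n-1}2))$, which is at most $\sqrt{n/(2\pi)}$ by the log-convexity of $\Gamma$. The failure probability is therefore at most $\delta\sqrt{8/(3\pi)}<\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{apg}]
The line search accepts every value at least $\gamma$, so $L_{j-1}\le L_j\le\xi\gamma$. For $w\in\hat B$, the projection satisfies $(\nabla g(\beta_j)+L_j(\alpha_j-\beta_j))^T(w-\alpha_j)\ge0$. Adding this quantity to the right-hand side of the line search inequality and using convexity, we get
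\[
g(\alpha_j)\le g(w)+\frac{L_j}{2}\big(\|w-\beta_j\|^2-\|w-\alpha_j\|^2\big).
\]
Take $w=(1-1/\tau_j)\alpha_{j-1}+\alpha^*/\tau_j\in\hat B$. Put $z_0=\alpha_0$ and $z_j=\alpha_{j-1}+\tau_j(\alpha_j-\alpha_{j-1})$, so that $\tau_j(w-\beta_j)=\alpha^*-z_{j-1}$ and $\tau_j(w-\alpha_j)=\alpha^*-z_j$. Let $e_j=g(\alpha_j)-g(\alpha^*)$ and $\tau_0=0$. By convexity and $\tau_j(\tau_j-1)=\tau_{j-1}^2$,
\[
\frac{2\tau_j^2e_j}{L_j}+\|\alpha^*-z_j\|^2\le\frac{2\tau_{j-1}^2e_{j-1}}{L_j}+\|\alpha^*-z_{j-1}\|^2 .
\]
Since $\tau_{j-1}^2e_{j-1}\ge0$, we may replace $L_j$ by $L_{j-1}$ on the right. Telescoping gives $2\tau_k^2e_k\le L_k\|\alpha^*-\alpha_0\|^2$, and the claim follows from $\tau_k\ge(k+1)/2$.
\end{proof}

\end{document}
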